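# Exact Limits on the Ordering of α-Divergences in Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorized approximation cannot reproduce a correlated target, so the variances it reports depend on the divergence being minimized. For Gaussian targets, Margossian, Pillaud-Vivien and Saul proved that every variance fitted with the $\alpha$-divergence is nondecreasing in $\alpha\in(0,1)$. They conjectured the same for $\alpha>1$. We settle this conjecture. (1) The conjecture is false for *every* pair $1<\alpha_1<\alpha_2$. With $n_\star=\big((\alpha_1-1)^{-1/2}+(\alpha_2-1)^{-1/2}\big)^2$, the ordering holds in dimension $d\le n_\star+2$ and fails for $d>n_\star+3$. If $(\alpha_1-1)(\alpha_2-1)\le4$, it holds exactly when $d\le n_\star+3$. For $d\ge5$, the fitted variances of all targets are therefore monotone up to $\alpha=(d+1)/(d-3)$, and no further. (2) Raising $\alpha$ can divide a fitted variance by a factor of order $d$, which is the largest possible order. (3) An averaged ordering holds in every dimension. It yields the conjectured inequalities for targets whose symmetries make all coordinates equivalent.

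## 1 Introduction

Variational inference (VI) replaces a target density $p$ by the member of a tractable family that minimizes a divergence. The most common families are factorized. They cannot represent correlations, but they are routinely used to report marginal variances.

These variances depend on the divergence. For Gaussian targets, the reverse Kullback-Leibler divergence (RKL) makes them too small [8, 9], while the forward KL divergence (FKL) matches them. The $\alpha$-divergences [5, 6] interpolate between the two for $0<\alpha<1$. Values $\alpha>1$, such as the $\chi^2$-divergence at $\alpha=2$, are used to obtain overdispersed approximations [7]. One would like to treat $\alpha$ as a dial for uncertainty: *does a larger $\alpha$ always give larger variances?*

Margossian, Pillaud-Vivien and Saul [2] studied this question for Gaussian targets. They answered it positively for $\alpha\in(0,1)$, and showed that every $\alpha>1$ gives variances at least as large as the FKL does. Their proof does not compare two values above $1$. On numerical evidence they conjectured that the ordering continues there [2, Sec. 2.1]. To our knowledge, neither a proof nor a counterexample has appeared since.

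A separate line of work uses symmetries of the target to guarantee exact recovery of its statistics [3, 4]. Within it, Zellinger and Vergari [1] observed that for $\alpha>1$ the variational family alone can make the objective strictly convex. A stationary point is then the unique minimizer, and it inherits the symmetries of the target. They use this to recover means and correlations at a fixed $\alpha$.

Convexity and symmetry also play a part in our comparison of different values of $\alpha$. Convexity lets us prescribe the optimum at $\alpha_1$ and build the target around it. Symmetry then reduces the problem at $\alpha_2$ to one or two unknowns. An eigenvalue count shows that the resulting examples are extremal. Our contributions are as follows. **(1)** In Sec. 3.1, we find the dimension at which the ordering of any given pair breaks down. The answer is exact when $(\alpha_1-1)(\alpha_2-1)\le4$ and exact to within one otherwise. **(2)** In Sec. 3.2, we determine the order of the largest possible violation. **(3)** In Sec. 3.3, we prove an averaged ordering that never fails. Sec. 4 gives examples.

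## 2 Factorized VI with α-divergences

For $\alpha>0$, $\alpha\ne1$, the $\alpha$-divergence is
$$
D_\alpha(p,q)=\frac1{\alpha(\alpha-1)}\Big(\int p^\alpha q^{1-\alpha}\,dx-1\Big).
$$
We work in the setting of [2].

**Assumption 1.** The target is $p=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, $d\ge2$, with $\Sigma\succ0$ not diagonal. The variational family consists of all $q=\mathcal N(\nu,\Psi)$ with $\Psi\succ0$ diagonal.

We write $\Psi(\alpha)$ for the optimal covariance. For $\alpha>1$, this optimum is also optimal among *all* product densities (Lemma 1). Our results therefore apply to nonparametric mean-field VI as well.

**Definition 1 (Dominance [2]).** One divergence *dominates* another *in dimension $d$* if, for every target in Assumption 1, each variance it fits is at least as large as the one fitted by the other, and at least one is strictly larger.

**Theorem 00 (Known orderings [2]).** *In every dimension, and for $0<\alpha_1<\alpha_2<1<\alpha$, each divergence in the list $\mathrm{RKL},\ D_{\alpha_1},\ D_{\alpha_2},\ \mathrm{FKL},\ D_\alpha$ dominates those before it.*

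**Conjecture ([2]).** *If $1<\alpha_1<\alpha_2$, then $D_{\alpha_2}$ dominates $D_{\alpha_1}$ in every dimension.*

For the optimal mean, we use the following result on location-scale families with base density $q_0$, location $\nu$ and scale matrix $\Psi$.

**Theorem 0 (Convexity and mean recovery [1, Thm. 3 and proof of Thm. 6]).** *Let $\alpha>1$. Let $q_0$ be even and log-concave, with $q_0^{1-\alpha}$ strictly convex. Where it is finite, $D_\alpha$ is strictly convex in $\nu$ and strictly convex in $\Psi^{-1/2}$. If $p$ is even symmetric around $\mu$, the unique optimal location for each such $\Psi$ is $\nu=\mu$.*

From now on we fix $1<\alpha_1<\alpha_2$ and set
$$
\beta_i=\alpha_i-1,\qquad n_\star=\Big(\frac1{\sqrt{\beta_1}}+\frac1{\sqrt{\beta_2}}\Big)^2,\qquad \rho_j=\frac{\Psi_{jj}(\alpha_1)}{\Psi_{jj}(\alpha_2)}.
$$
The conjecture predicts $\rho_j\le1$ for all $j$.

## 3 Guarantees and counterexamples for α > 1

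All proofs are in App. B.

### 3.1 The critical dimension

**Theorem 1.** *$D_{\alpha_2}$ dominates $D_{\alpha_1}$ in dimension $d$ if either*

1. *$d\le n_\star+2$, or*
2. *$d\le n_\star+3$ and $\beta_1\beta_2\le4$.*

*In both cases, $\rho_j<1$ for every coordinate $j$ that is correlated with some other coordinate.*

**Theorem 2.** *If $d>n_\star+3$, there is a target satisfying Assumption 1 with $\rho_1>1$.*

Since $n_\star$ is finite, the conjecture fails for every pair. For $\beta_1\beta_2\le4$, the two theorems give a necessary and sufficient condition. They also determine how far the ordering extends beyond the FKL in a given dimension.

**Corollary 1.** *Let $d\ge5$ and $\alpha_d=(d+1)/(d-3)$. If $\alpha_2\le\alpha_d$, then $D_{\alpha_2}$ dominates $D_{\alpha_1}$ in dimension $d$. If $\alpha_1\ge\alpha_d$, it does not.*

Indeed, $\alpha_d-1=4/(d-3)\le2$. The first case therefore has $\beta_1\beta_2\le4$ and $n_\star\ge d-3$, and the second has $n_\star<d-3$.

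**Intuition for Theorems 1 and 2.** The divergence is finite only if the diagonal matrix $\Lambda=\frac{\alpha-1}{\alpha}\Psi^{-1}$ satisfies $\Lambda\prec\Sigma^{-1}$. The entries of $\Lambda$ thus compete for a shared budget, and a larger $\alpha$ pushes them towards the boundary of the feasible set. A group of $k$ exchangeable coordinates can win this competition against a single coordinate, whose entry then decreases. We show that this is possible exactly when $k>n_\star+1$. One further coordinate, weakly coupled to the direction in which budget was released, sees its fitted variance go down. This uses $d=k+2$ coordinates.

### 3.2 The size of a violation

The weak coupling in Theorem 2 produces small violations. In high dimensions they can be large.

**Theorem 3.** *Under Assumption 1, $\rho_j\le(1+\beta_1d)/\alpha_1$ for all $j$. Conversely, there is $c=c(\alpha_1,\alpha_2)>0$ such that, for every sufficiently large $d$, some target satisfying Assumption 1 has $\rho_1\ge cd$.*

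So the conjecture does not even hold up to a dimension-free constant, for any pair.

### 3.3 Ordering on average and under symmetries

**Theorem 4.** *Under Assumption 1, $\frac1d\sum_{j=1}^d\rho_j<1$. In particular, $|\Psi(\alpha_1)|<|\Psi(\alpha_2)|$. If the correlation matrix of $p$ is invariant under a group of signed permutations that acts transitively on the coordinates, then $\rho_j<1$ for all $j$.*

The entropy of the approximation therefore always increases with $\alpha>1$. Exchangeable and circulant targets obey the conjectured ordering in every dimension. Theorem 4 also shows that $D_{\alpha_1}$ never dominates $D_{\alpha_2}$, so the two divergences are incomparable for $d>n_\star+3$.

## 4 What happens in examples

### 4.1 Common choices of α

Each pair in Tab. 1 has $\beta_1\beta_2\le4$, so its critical dimension is exact. Moreover, by Corollary 1, all divergences between the FKL and the $\chi^2$-divergence are ordered if and only if $d\le7$. Dimensions below $5$ are covered because a counterexample remains one after adding independent coordinates.

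| $(\alpha_1,\alpha_2)$ | $(1.01,2)$ | $(1.1,1.2)$ | $(1.1,2)$ | $(1.5,2)$ | $(2,3)$ | $(2,5)$ |
|---|---|---|---|---|---|---|
| $n_\star$ | $121$ | $29.14$ | $17.32$ | $5.83$ | $2.91$ | $2.25$ |
| Dominance iff $d\le$ | $124$ | $32$ | $20$ | $8$ | $5$ | $5$ |

*Table 1: Critical dimensions from Theorems 1 and 2.*

### 4.2 The smallest counterexample

By Theorem 1, the conjecture is true for $d=2$. It already fails for $d=3$. Take $\alpha_1=9$, $\alpha_2=9+\varepsilon$ and
$$
\Sigma^{-1}=C^{-1}+8I,\qquad C=\begin{pmatrix}1&0.85&0.45\\0.85&1&0.85\\0.45&0.85&1\end{pmatrix}.
$$
App. B.6 shows that $\rho_1>1$ for all small $\varepsilon>0$. Since $3\le n_\star+3$ always holds, some restriction on $\beta_1\beta_2$ is needed in the second case of Theorem 1.

## 5 Discussion & future work

Beyond the FKL, increasing $\alpha$ always widens a factorized approximation of a Gaussian on average. For individual coordinates, monotonicity is guaranteed only in a window of length $4/(d-3)$ when $d\ge5$.

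Our analysis has two limitations. First, when $\beta_1\beta_2>4$, we leave the single dimension $\lfloor n_\star\rfloor+3$ undecided. For the same reason, we do not give the exact analogue of Corollary 1 for $d=3,4$. Second, the positive results concern Gaussian targets, as does the conjecture. Theorem 0 applies far more widely, and it would be interesting to know which other targets satisfy Theorem 4.

## A Definitions

We write $P=\Sigma^{-1}$, $\Lambda(\alpha)=\frac{\alpha-1}\alpha\Psi(\alpha)^{-1}$ and $\kappa=\beta_2/\beta_1$. Note that $\kappa>\alpha_2/\alpha_1>1$.

A *configuration* is a finite family of unit vectors $v_j$ in a Euclidean space. They need not be linearly independent. Define
$$
S(z)=\sum_jz_jv_jv_j^T,\qquad L(z)=\beta_2\sum_j\log\Big(1+\frac{z_j}{\beta_1}\Big)+\log|I-S(z)|
$$
on the set where all $z_j>-\beta_1$ and $S(z)\prec I$. This set is open, convex and bounded, and it contains $0$.

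The function $L$ has a negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique maximizer, whose entries we call the *weights* of the configuration. By the implicit function theorem, the weights depend smoothly on the vectors and on $\beta_2$.

The function $L$ depends on the vectors only through their Gram matrix. By uniqueness, as in [1], **every permutation that preserves the Gram matrix preserves the weights.**

At the maximizer, we write $S=S(z)$, $Y=(I-S)^{-1}$ and $g_j=v_j^TYv_j$. Stationarity reads
$$
(\beta_1+z_j)\,g_j=\beta_2. \tag{1}
$$
With $\varphi(z)=\beta_2z/(\beta_1+z)$, this gives
$$
\varphi(z_j)=z_jg_j,\qquad \sum_j\varphi(z_j)=\operatorname{tr}(SY). \tag{2}
$$

## B Proofs

### B.1 Lemmas

The lemmas allow diagonal $\Sigma$. Mean matching and the fixed-point equation in Lemma 1 appear, in other variables, in [2]. What we need from convexity is that this equation also certifies optimality.

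**Lemma 1.** *Let $\alpha>1$ and $\beta=\alpha-1$. The optimal $q$ is unique and has mean $\mu$. The matrix $\Lambda(\alpha)$ is the unique maximizer of*
$$
J_\beta(\Lambda)=\beta\log|\Lambda|+\log|P-\Lambda|
$$
*over diagonal $\Lambda$ with $0\prec\Lambda\prec P$. It is the only such $\Lambda$ satisfying*
$$
\Lambda_{jj}\,[(P-\Lambda)^{-1}]_{jj}=\beta\quad\text{for all }j, \tag{3}
$$
*and it depends smoothly on $P$. Moreover, $q$ minimizes $D_\alpha(p,\cdot)$ over all product densities.*

**Proof.** Put $\Lambda=\frac\beta\alpha\Psi^{-1}$. The function $\log(p^\alpha q^{1-\alpha})$ is quadratic with Hessian $-\alpha(P-\Lambda)$. So the divergence is finite exactly when $\Lambda\prec P$, and then Theorem 0 gives $\nu=\mu$. At $\nu=\mu$,
$$
\int p^\alpha q^{1-\alpha}\,dx=|\Sigma|^{-\alpha/2}|\Psi|^{\beta/2}|\alpha(P-\Lambda)|^{-1/2}\propto e^{-J_\beta(\Lambda)/2}.
$$
The function $J_\beta$ has a negative definite Hessian and tends to $-\infty$ at the boundary of its bounded convex domain. Its stationarity condition is (3). Smoothness follows from the implicit function theorem.

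For the last claim, let $q$ be the optimum and $\pi\propto p^\alpha q^{1-\alpha}$. By (3), $\pi$ has the same one-dimensional marginals as $q$. For any product density $q'$, Jensen's inequality gives
$$
\frac{\int p^\alpha (q')^{1-\alpha}\,dx}{\int p^\alpha q^{1-\alpha}\,dx}=\mathbb E_\pi\big[(q/q')^\beta\big]\ge\exp\Big(\beta\sum_j\mathrm{KL}(q_j\|q_j')\Big)\ge1.\qquad\square
$$

**Lemma 2 (Normal form).** *Every target on $\mathbb R^d$ determines a configuration of $d$ linearly independent vectors in $\mathbb R^d$ whose weights satisfy*
$$
\frac{\Lambda_{jj}(\alpha_2)}{\Lambda_{jj}(\alpha_1)}=1+\frac{z_j}{\beta_1},\qquad \rho_j=\frac{\alpha_2(\beta_1+z_j)}{\alpha_1\beta_2}=\frac{\alpha_2}{\alpha_1g_j}. \tag{4}
$$
*Coordinate $j$ is uncorrelated with all others if and only if $v_j$ is orthogonal to all other vectors. Every positive definite matrix $C$ with unit diagonal is the Gram matrix of such a configuration.*

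**Proof.** Let $A=P-\Lambda(\alpha_1)$ and $v_j=(\Lambda_{jj}(\alpha_1)/\beta_1)^{1/2}A^{-1/2}e_j$. These are unit vectors by (3). Substituting $\Lambda_{jj}=\Lambda_{jj}(\alpha_1)(1+z_j/\beta_1)$ gives
$$
A^{-1/2}(P-\Lambda)A^{-1/2}=I-S(z).
$$
Hence $J_{\beta_2}$ equals $L$ up to a constant, and (4) follows from (1).

The inner product $v_i^Tv_j$ is a positive multiple of $(A^{-1})_{ij}$. Row $j$ of $A^{-1}$ vanishes off the diagonal exactly when the same holds for $A$, hence for $P$, hence for $\Sigma$.

Given $C$, take $P=C^{-1}+\beta_1I$. The matrix $\beta_1I$ solves (3) with $\beta=\beta_1$, so it equals $\Lambda(\alpha_1)$. Then $A^{-1}=C$, and the Gram matrix is $C$. $\square$

**Lemma 3 (One coordinate against the rest).** *Write $P=\begin{pmatrix}P_{11}&b^T\\b&P'\end{pmatrix}$. Let $\Lambda'(\alpha)$ be $\Lambda(\alpha)$ without its first row and column. Then*
$$
\Delta:=\frac1{\Psi_{11}(\alpha_1)}-\frac1{\Psi_{11}(\alpha_2)}=b^T\Big[(P'-\Lambda'(\alpha_2))^{-1}-(P'-\Lambda'(\alpha_1))^{-1}\Big]b. \tag{5}
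$$
*If $b$ is replaced by $\varepsilon b$, then $\Delta/\varepsilon^2\to b^TMb$ as $\varepsilon\to0$. Here $M$ is the bracket in (5) evaluated at the optima for the $(d-1)$-dimensional target with precision $P'$.*

**Proof.** By the Schur complement formula, (3) for $j=1$ reads
$$
\Lambda_{11}=\beta\big(P_{11}-\Lambda_{11}-b^T(P'-\Lambda')^{-1}b\big).
$$
So $1/\Psi_{11}=P_{11}-b^T(P'-\Lambda')^{-1}b$, which gives (5). At $\varepsilon=0$, the function $J_\beta$ splits over the two blocks. The limit follows from the continuity in Lemma 1. $\square$

Note that $\Delta$ has the sign of $1-\rho_1$.

**Lemma 4 (Adding a vector).** *Add a unit vector $w$ to a configuration with matrix $Y$. If $w^TYw\ne\kappa$, the weight of $w$ in the enlarged configuration has the sign of $\kappa-w^TYw$.*

**Proof.** Let $z$ be the old weights and $z^*$ the new ones. The gradient of the enlarged $L$ at $(z,0)$ is $(0,\dots,0,\kappa-w^TYw)\ne0$. By concavity,
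$$
(\kappa-w^TYw)\,z_w^*\ge L(z^*)-L(z,0)>0.\qquad\square
$$

The next lemma produces the number $n_\star$.

**Lemma 5 (Counting).** *Let $T=\sum_jz_jv_jv_j^T\prec I$, with unit vectors $v_j$ and numbers $z_j>-\beta_1$ of which at most $k$ are positive. Suppose that*
$$
\operatorname{tr}\big(T(I-T)^{-1}\big)\le\sum_j\varphi(z_j)\qquad\text{and}\qquad\lambda_{\max}\big((I-T)^{-1}\big)>\kappa.
$$
*Then $k>n_\star+1$.*

**Proof.** Put $r=\sqrt\kappa$, fix $\sigma\in[1,r)$, and define
$$
F(\lambda)=\lambda\Big(\frac1{1-\lambda}-\sigma^2\Big),\qquad G(z)=z\Big(\frac{\beta_2}{\beta_1+z}-\sigma^2\Big).
$$
The eigenvalues $\lambda_i$ of $T$ sum to $\sum_jz_j$. The first hypothesis thus gives $\sum_iF(\lambda_i)\le\sum_jG(z_j)$.

We have $F(\lambda)\ge0$ for $\lambda\le0$, and $G(z)\le0$ for $z\le0$. For all admissible arguments, the AM-GM inequality gives
$$
\begin{aligned}
F(\lambda)&=\frac1{1-\lambda}+\sigma^2(1-\lambda)-1-\sigma^2\ \ge\ -(\sigma-1)^2,\\
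G(z)&=\beta_2+\sigma^2\beta_1-\frac{\beta_1\beta_2}{\beta_1+z}-\sigma^2(\beta_1+z)\ \le\ \beta_1(r-\sigma)^2.
\end{aligned}
$$
The matrix $T$ has at most $k$ positive eigenvalues. The largest exceeds $1-1/\kappa$, so $k\ge1$, and $F$ at this eigenvalue exceeds $(1-1/\kappa)(\kappa-\sigma^2)$. Therefore
$$
(1-r^{-2})(r^2-\sigma^2)-(k-1)(\sigma-1)^2<k\beta_1(r-\sigma)^2.
$$
Write $\sigma=(1+rx)/(1+x)$ with $x\ge0$, and divide by $(r-\sigma)^2$. With $a=1+1/r$, we obtain
$$
a^2+2ax-(k-1)x^2<k\beta_1\qquad\text{for all }x\ge0.
$$
This is impossible for $k=1$. For $k\ge2$, the choice $x=a/(k-1)$ gives $k-1>a^2/\beta_1=n_\star$. $\square$

**Lemma 6.** *Suppose a linearly independent configuration has a nonpositive weight. Then it has more than $n_\star+1$ positive weights.*

**Proof.** Let $z_j\le0$, so that $g_j\ge\kappa$ by (1). Suppose $\lambda_{\max}(Y)\le\kappa$. Then $g_j=\kappa$, so $z_j=0$ and $Yv_j=\kappa v_j$. Hence $Sv_j=(1-1/\kappa)v_j$. As $z_j=0$, this places $v_j$ in the span of the other vectors, a contradiction. So $\lambda_{\max}(Y)>\kappa$. By (2), Lemma 5 applies with $T=S$. $\square$

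### B.2 Proof of Theorem 1

An uncorrelated coordinate has $\rho_j=1$ by (5). After relabeling, it therefore suffices to show that $b\ne0$ implies $\Delta>0$.

**Part 1: $d\le n_\star+2$.** By Lemma 6, a nonpositive weight would force $d-1>n_\star+1$. So all weights are positive, and $\Lambda(\alpha_2)\succ\Lambda(\alpha_1)$ by (4). The bracket in (5) is then positive definite, and $\Delta>0$.

**Part 2: $d\le n_\star+3$ and $\beta_1\beta_2\le4$.** Suppose that $b\ne0$ and $\Delta\le0$.

*Step 1: reduction to $\Delta=0$.* Since $d-1\le n_\star+2$, the argument of Part 1 gives $M\succ0$ in Lemma 3. Replacing $b$ by $\varepsilon b$ keeps $P$ positive definite for $\varepsilon\in[0,1]$, and makes $\Delta>0$ for small $\varepsilon>0$. By continuity, we may assume that $b\ne0$ and $\Delta=0$. Then (4) gives
$$
g_1=\alpha_2/\alpha_1,\qquad z_1=1-\alpha_1/\alpha_2>0.
$$

Some weight is nonpositive, since otherwise $\Delta>0$ as in Part 1. Two nonpositive weights would give $d-2>n_\star+1$ by Lemma 6. So there is exactly one, say $z_2=-\zeta$ with $0\le\zeta<\beta_1$. Write $u=v_1$ and $w=v_2$.

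*Step 2: removing $u$.* Let $R=S-z_1uu^T\prec I$ and $Z=(I-R)^{-1}$. The Sherman-Morrison formula gives $1/g_1=1/(u^TZu)-z_1$, and hence
$$
u^TZu=1,\qquad Y=Z+\theta\,Zuu^TZ,\qquad \theta=\frac{z_1}{1-z_1}=\frac{\beta_1K}{\alpha_1}, \tag{6}
$$
where $K=\kappa-1$. Now $ZRZ=Z^2-Z$ and $u^TZ^2u\ge(u^TZu)^2=1$. So, by (2),
$$
\sum_{j\ge2}\varphi(z_j)=\operatorname{tr}(RY)=\operatorname{tr}(RZ)+\theta\,u^T(Z^2-Z)u\ge\operatorname{tr}(RZ).
$$
Exactly $d-2$ of the weights in $R$ are positive, and $d-2\le n_\star+1$. Lemma 5 with $T=R$ therefore forces $Z\preceq\kappa I$. Also $R\succeq-\zeta ww^T$. With $\zeta'=\zeta/(1+\zeta)$, we thus have
$$
I-\zeta'ww^T\preceq Z\preceq\kappa I. \tag{7}
$$

*Step 3: $u$ and $w$ are not orthogonal.* Suppose they are. The positive semidefinite matrix $Z-I+\zeta'ww^T$ then has quadratic form $0$ at $u$. So $Zu=u$, and $Ru=0$. This gives $\sum_{j\ge3}z_j(u^Tv_j)^2=0$, so $u$ is orthogonal to all other vectors. By Lemma 2, this contradicts $b\ne0$.

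After possibly changing the sign of $w$, we can write $w=cu+he$. Here $e\perp u$ is a unit vector, $c,h>0$ and $c^2+h^2=1$.

*Step 4: bounding $g_2$.* Let $\xi=u^TZe$ and $\eta=e^TZe$. Restrict (7) to the span of $u$ and $e$, and take determinants. This gives
$$
\eta\le\kappa-\frac{\xi^2}K,\qquad |\xi+\zeta'ch|\le c\sqrt{\zeta'(K+\zeta'h^2)}\le c\sqrt{\zeta K}+\zeta'ch.
$$
Since $u^TZw=c+h\xi=c(1-\zeta'h^2)+h(\xi+\zeta'ch)$, it follows that $|u^TZw|\le c(1+h\sqrt{\zeta K})$. Hence
$$
x:=\max\big\{|u^TZw|/c-1,\ 0\big\}\quad\text{satisfies}\quad x^2\le h^2\zeta K.
$$
If $\xi\ge0$, then $h\xi=cx$. If $\xi<0$, then $h|\xi|\ge cx$. In both cases,
$$
w^TZw=c^2+2ch\xi+h^2\eta\le\kappa-c^2K+2ch\xi-\frac{h^2\xi^2}K\le\kappa-\frac{c^2(K-x)^2}K.
$$
By (6),
$$
g_2\le\kappa+c^2\Big[\theta(1+x)^2-\frac{(K-x)^2}K\Big]. \tag{8}
$$

If $\zeta=0$, then $x=0$. Since $\theta<K$, (8) gives $g_2<\kappa$, whereas (1) gives $g_2=\kappa$.

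If $\zeta>0$, apply the Cauchy-Schwarz inequality to $K(1+x)=(K-x)+\kappa x$:
$$
K^2(1+x)^2\le\frac{\alpha_1}{\beta_1}\big[(K-x)^2+\beta_1\kappa^2x^2\big].
$$
The bracket in (8) is therefore at most $\beta_1\kappa^2x^2/K\le\beta_1\kappa^2h^2\zeta$. Using $c^2h^2\le1/4$ and $\beta_1\beta_2\le4$,
$$
g_2\le\kappa\Big(1+\frac{\beta_2\zeta}4\Big)\le\kappa\Big(1+\frac\zeta{\beta_1}\Big)<\frac{\kappa}{1-\zeta/\beta_1}.
$$
By (1), the right-hand side equals $g_2$. Both cases are contradictory, so $\Delta>0$. $\square$

### B.3 Proof of Theorem 2

Let $k=d-2$, so that $k-1>n_\star$.

**Step 1: an exchangeable configuration with $\lambda_{\max}(Y)>\kappa$.** Put $U=k\alpha_1-1/\kappa>0$ and $V=k\alpha_2-\kappa$. Expanding gives
$$
\begin{aligned}
V-U&=(\beta_2-\beta_1)\big(k-\beta_1^{-1}-\beta_2^{-1}\big)>0,\\
UV-\big(k-1+k\sqrt{\beta_1\beta_2}\big)^2&=k\big(\sqrt{\beta_2}-\sqrt{\beta_1}\big)^2(k-1-n_\star)>0.
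\end{aligned}\tag{9}
$$
Set
$$
\sigma=\sqrt{V/U}>1,\qquad\lambda_1=1-\frac1\kappa,\qquad\lambda_2=\dots=\lambda_k=1-\frac1\sigma,\qquad\bar z=\frac1k\sum_i\lambda_i.
$$
Consider the symmetric $k\times k$ matrix with eigenvalue $\lambda_1/\bar z$ on the all-ones vector and $\lambda_2/\bar z$ on its orthogonal complement. It is positive definite and permutation invariant, and its trace is $k$. So it is the Gram matrix of $k$ unit vectors.

By symmetry, the weights of these vectors share a common value $z^*$. This value maximizes the concave function
$$
\ell(z)=k\beta_2\log(1+z/\beta_1)+\sum_i\log(1-z\lambda_i/\bar z).
$$
Using $k(\beta_1+\bar z)=U-(k-1)/\sigma>0$, we compute
$$
\begin{aligned}
\bar z\,\ell'(\bar z)&=k\varphi(\bar z)-\sum_i\frac{\lambda_i}{1-\lambda_i}
=V-(k-1)\sigma-\frac{k^2\beta_1\beta_2}{U-(k-1)/\sigma}\\
&=\frac{\big(\sqrt{UV}-(k-1)\big)^2-k^2\beta_1\beta_2}{U-(k-1)/\sigma}.
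\end{aligned}
$$
This is positive by (9), so $z^*>\bar z$. The matrix $S$ thus has the eigenvalue $z^*\lambda_1/\bar z>1-1/\kappa$. Hence $\lambda_{\max}(Y)>\kappa$.

**Step 2: a negative weight.** Add a top unit eigenvector of $Y$ to the configuration. By Lemma 4, its weight is negative. It stays negative under a small perturbation that makes the $k+1$ unit vectors linearly independent in $\mathbb R^{k+1}$. Lemma 2 then gives a precision matrix $P'$ in dimension $d-1$ with $\Lambda_{jj}(\alpha_2)<\Lambda_{jj}(\alpha_1)$ for some $j$.

**Step 3: the last coordinate.** Inversion reverses the order of positive definite matrices, so the matrix $M$ of Lemma 3 is not positive semidefinite. Choose $b$ with $b^TMb<0$, and let
$$
P=\begin{pmatrix}1&\varepsilon b^T\\\varepsilon b&P'\end{pmatrix}.
$$
For small $\varepsilon>0$, this matrix is positive definite and not diagonal. Lemma 3 gives $\Delta<0$, that is, $\rho_1>1$. $\square$

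### B.4 Proof of Theorem 3

**Part 1: upper bound.** The Cauchy-Schwarz inequality, the bounds $z_i>-\beta_1$ and (1) give
$$
\frac1{g_j}\le v_j^T(I-S)v_j\le1-z_j+\beta_1(d-1)=1+\beta_1d-\frac{\beta_2}{g_j}.
$$
So $\alpha_2/g_j\le1+\beta_1d$, and the claim follows from (4).

**Part 2: lower bound.** Below, $c_0,\dots,c_3$ are positive constants that depend only on $\alpha_1,\alpha_2$, and $m$ is a sufficiently large integer.

*Step 1: two exchangeable groups.* Let $\delta=(\kappa-1)/(2\kappa)\in(0,\tfrac12)$. Take $m$ unit vectors whose Gram matrix has eigenvalue $\delta m$ on the all-ones vector and $\gamma=(1-\delta)m/(m-1)$ on its complement. Their normalized sum $f$ is an eigenvector of $\sum_jv_jv_j^T$ with eigenvalue $\delta m$. Let $e$ be a unit vector orthogonal to all of them. Add $m$ copies of
$$
w=\sqrt{1-1/m}\,f+m^{-1/2}e.
$$
By symmetry, the weights take one value $z$ on the first group and one value $-\zeta$ on the second. At points of this form,
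$$
L=m\beta_2\log\Big[\Big(1+\frac z{\beta_1}\Big)\Big(1-\frac\zeta{\beta_1}\Big)\Big]+(m-1)\log(1-\gamma z)+\log|X|.
$$
Here $X=I+m\zeta ww^T-\delta mz\,ff^T$ is the restriction of $I-S$ to the span of $f$ and $e$, and
$$
|X|=1+m\zeta-\delta mz(1+\zeta). \tag{10}
$$

*Step 2: $\zeta$ is bounded away from zero.* Consider the trial point $z=z_0$, $\zeta=2\delta z_0$, for a small fixed $z_0>0$. By (10), $|X|\ge1$. As $X$ is a positive definite matrix minus a rank-one term, this implies $X\succ0$, so the point is feasible. Its value satisfies
$$
\liminf_{m\to\infty}\frac Lm\ge\beta_2\log\Big[\Big(1+\frac{z_0}{\beta_1}\Big)\Big(1-\frac{2\delta z_0}{\beta_1}\Big)\Big]+\log\big(1-(1-\delta)z_0\big).
$$
The right-hand side vanishes at $z_0=0$, with derivative $\kappa(1-2\delta)-(1-\delta)=\delta>0$. Hence $\max L\ge c_0m$.

From now on, $(z,\zeta)$ denotes the maximizer. The function $L$ lies below its tangent plane at $0$, so $L\le(\kappa-1)m(z-\zeta)$. Thus $z\ge\zeta+c_1$. Moreover, $f^TXf=1+(m-1)\zeta-\delta mz>0$. Together these give
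$$
(m-1-\delta m)\,\zeta>\delta c_1m-1,
$$
so $\zeta\ge c_2$.

*Step 3: a large eigenvalue.* By (10) and $|X|>0$,
$$
\operatorname{tr}X=2+m\zeta-\delta mz>2+m\zeta-\frac{1+m\zeta}{1+\zeta}\ge\frac{m\zeta^2}{1+\zeta}.
$$
So $I-S$ has a unit eigenvector $u$ with eigenvalue $\lambda\ge c_3m$.

*Step 4: adding $u$.* Let $L^*$ be the maximum of $L$ so far, and add $u$ to the configuration. Since $u^TYu=1/\lambda<\kappa$, its weight $z_u$ is positive by Lemma 4. Dropping the term $z_uuu^T$ from $S$ preserves feasibility and increases $|I-S|$. The new maximum is therefore at most
$$
L^*+\beta_2\log(1+z_u/\beta_1).
$$
On the other hand, keeping the old weights and giving $u$ the coefficient $\lambda/2$ attains
$$
L^*+\beta_2\log\big(1+\lambda/(2\beta_1)\big)-\log2.
$$
Comparing the two gives $\beta_1+z_u\ge2^{-1-1/\beta_2}c_3m$.

Finally, perturb the $2m+1$ unit vectors so that they are linearly independent in $\mathbb R^{2m+1}$, losing at most a factor $2$ in this bound. Label $u$ as the first vector. Lemma 2 gives a target in dimension $d=2m+1$ with $\rho_1\ge cd$. For even $d$, add an independent coordinate and decrease $c$. $\square$

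### B.5 Proof of Theorem 4

Take the configuration of Lemma 2. By (1) and (2),
$$
\operatorname{tr}Y^{-1}=d-\sum_jz_j=d\alpha_1-\beta_2\sum_j\frac1{g_j},\qquad \operatorname{tr}Y=d+\sum_jz_jg_j=d\alpha_2-\beta_1\sum_jg_j.
$$
Let $H$ be the harmonic mean of the $g_j$. It is at most their arithmetic mean, and $\operatorname{tr}Y\cdot\operatorname{tr}Y^{-1}\ge d^2$. Hence
$$
1\le(\alpha_1-\beta_2/H)(\alpha_2-\beta_1H).
$$
Since $\alpha_1\alpha_2+\beta_1\beta_2-1=\alpha_1\beta_2+\alpha_2\beta_1$, this is equivalent to
$$
(\alpha_1H-\alpha_2)(\beta_1H-\beta_2)\le0.
$$
So $\alpha_2/\alpha_1\le H\le\kappa$. By (4), $\frac1d\sum_j\rho_j=\alpha_2/(\alpha_1H)\le1$.

Equality forces $\operatorname{tr}Y\cdot\operatorname{tr}Y^{-1}=d^2$, so $Y=HI$ with $H>1$. The weights are then equal, and $\sum_jv_jv_j^T$ is a multiple of $I$. The $d$ unit vectors are thus orthonormal. By Lemma 2, $\Sigma$ is diagonal, which Assumption 1 excludes. The inequality is therefore strict, and AM-GM gives $\prod_j\rho_j<1$.

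For the last claim, rescale the coordinates so that $\Sigma$ is a correlation matrix. This does not change the $\rho_j$. Every signed permutation that preserves $\Sigma$ preserves $J_\beta$, and hence its unique maximizer. By transitivity, all $\rho_j$ are equal, so each is smaller than $1$. $\square$

### B.6 The example in Sec. 4.2

The leading principal minors of $C$ are $1$, $0.2775$ and $0.00275$, so $C\succ0$. By the proof of Lemma 2, $C$ is the Gram matrix of the target's configuration at $\beta_1=8$.

Let $\beta_2=8+\varepsilon$. At $\varepsilon=0$, the maximizer of $L$ is $z=0$, and $g_j=1+\sum_iC_{ij}^2z_i+O(\|z\|^2)$ nearby. Linearizing (1) gives $z=\varepsilon y+O(\varepsilon^2)$, where
$$
y_j+8\sum_iC_{ij}^2\,y_i=1\qquad\text{for all }j.
$$
By symmetry $y_1=y_3$, and the system becomes
$$
10.62\,y_1+5.78\,y_2=1,\qquad11.56\,y_1+9\,y_2=1.
$$
Hence $y_1=3.22/28.7632>1/9$. By (4), $\rho_1>1$ is equivalent to $z_1>\varepsilon/(9+\varepsilon)$, which therefore holds for all small $\varepsilon>0$. $\square$
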